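# Ratios of correlated Fréchet variables: sharp dimension-free isoperimetric stability and closure under aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a max-stable vector with Fréchet margins of location zero and common shape $\alpha$. An event of probability $p$ that depends only on the ratios $X_i/X_j$ has boundary measure at least $\alpha p(1-p)$ in Hilbert's projective metric. For independent margins this is an inequality of Lovász. We prove that an event with boundary measure $\alpha\{p(1-p)+\delta\}$ agrees, up to probability $K\sqrt\delta$, with a comparison $\{Y_1>Y_0\}$ of two independent Fréchet variables that are jointly max-stable with $X$. The constant $K$ depends only on a positive lower bound for $\min(p,1-p)$, and the exponent $1/2$ is optimal. We also show that every share formed from two positive, monotone, 1-homogeneous functions of $X$ is distributed as $X_1'/(X_1'+X_2')$ for a bivariate max-stable Fréchet vector of the same shape. Applications to stress-strength reliability and to heavy-tailed samples are given.

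## 1 Introduction

A proportion usually compares two positive quantities, and many distributions on $(0,1)$ are built by choosing a joint law for them. Nadarajah and Kotz (2006) took the two quantities to be independent Fréchet variables. Vila and Quintino (2025) allowed dependence through a bivariate extreme value model and obtained the unit-Fréchet distribution of $X_1/(X_1+X_2)$. Vila, Quintino and Bourguignon (2026) made the analogous construction with gamma variables. For a general bivariate extreme value law, the distribution of the ratio was studied by Tiago de Oliveira (1980), Capéraà et al. (1997) and Wang (2011).

In applications, each of the two quantities tends to have many dependent components. An income is a sum, and the strength of a structure is obtained from those of its parts by sums, maxima and minima. Such aggregates are in general not Fréchet. This raises two questions. Does a ratio of two Fréchet variables still describe their comparison? And what must a large system look like if it behaves almost like a ratio of two independent ones?

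Both are isoperimetric questions. Lovász (1999) proved an isoperimetric inequality for the cross-ratio distance on a convex body, and on the simplex it can be read as a statement about independent Fréchet variables. We know of no earlier classification of its extremal sets there, and of no stability estimate. Product measures under the supremum distance were treated by Bobkov (1997) and Barthe and Huou (2014). Costacèque and Decreusefond (2025) obtained nonlocal Poincaré and logarithmic Sobolev inequalities for max-stable laws. For Gaussian measure, dimension-free stability was proved by Mossel and Neeman (2015), improved by Eldan (2015), and given its sharp form by Barchiesi et al. (2017).

The main result of this paper, Theorem 4.7, is a sharp dimension-free stability theorem for max-stable laws with Fréchet margins of a common shape. Consider a scale-invariant event whose probability is bounded away from 0 and 1 and whose isoperimetric deficit is $\delta$. We show that it lies within $O(\sqrt\delta)$ of a comparison of two independent Fréchet variables, uniformly in the dimension and the dependence structure. This answers the second question.

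The first question has a positive answer for all positive, monotone, 1-homogeneous aggregates, provided that every bivariate extreme value dependence is allowed in the ratio (Theorem 4.3). This is a counterpart for ratios of the closure theorem of Birnbaum et al. (1966) for system lifetimes.

Section 2 fixes notation, and Section 3 describes the class of Fréchet ratio distributions. Section 4 proves the isoperimetric inequality, the closure property, the stability theorem and its optimality. Section 5 gives two applications, and Section 6 concludes.

## 2 Preliminaries

We write $\Lambda(t)=e^t/(1+e^t)$ for the logistic distribution function and put $\operatorname{logit}=\Lambda^{-1}$, with values in $[-\infty,\infty]$. The symbol $\vee$ is the coordinatewise maximum and $\triangle$ is the symmetric difference. For $z\in\mathbb R^d$ and $t\in\mathbb R$, the *shift* $z+t$ adds $t$ to every coordinate.

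### 2.1 Max-stable vectors with Fréchet margins

Let $S$ be the unit simplex of $\mathbb R^d$. We call $X$ an *$\alpha$-Fréchet vector* if

$$
\mathbb P(X\le x)=\exp\Big\{-\int_S\max_i s_ix_i^{-\alpha}\,\nu(ds)\Big\},\qquad x\in(0,\infty)^d,
$$

where $\nu$ is a finite measure with $\int s_i\,d\nu>0$ for all $i$. These are exactly the max-stable vectors whose margins are Fréchet with location zero and shape $\alpha$ (Resnick, 2008, Chapter 5).

Put $G=\alpha\log X$. Following de Haan (1984), we always realize $G$ as

$$
G_i=\max_{(s,u)\in\eta}(u+\log s_i),
$$

where $\eta$ is a Poisson process on $S\times\mathbb R$ with intensity $\mu=\nu(ds)\,e^{-u}du$. Functions of $G$ are also regarded as functions of $\eta$. Shifts act on $S\times\mathbb R$ through the coordinate $u$.

A *$\lambda$-splitting* assigns each point of $\eta$ independently to $\eta_1$ with probability $\lambda$, and otherwise to $\eta_2$. Then $\eta_1-\log\lambda$ and $\eta_2-\log(1-\lambda)$ are independent copies of $\eta$. In particular, a maximum of shifted independent copies of $G$ is again a shifted copy of $G$.

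Let $a:S\to[-\infty,\infty)$ be Borel with $\int e^a\,d\nu=1$. Then

$$
M=\max_{(s,u)\in\eta}\{u+a(s)\}\tag{1}
$$

is standard Gumbel. It is attained at a unique *top point* $y^*=(s^*,u^*)$, and $s^*$ is independent of $M$. Given $y^*$, the other points form a Poisson process.

If $S$ is partitioned into Borel sets $S_0,S_1$ with $\int_{S_j}e^a\,d\nu>0$, the variables

$$
Y_j=\max\{e^{(u+a(s))/\alpha}:(s,u)\in\eta,\ s\in S_j\},\qquad j=0,1,
$$

are independent, and $(X,Y_0,Y_1)$ is $\alpha$-Fréchet. We call the event $\{Y_1>Y_0\}=\{s^*\in S_1\}$ a *race*. When $X$ has independent margins, the races are the events

$$
\Big\{\max_{i\in I}w_iX_i>\max_{j\in J}w_jX_j\Big\},\tag{2}
$$

with $I,J$ disjoint and nonempty and with positive weights.

### 2.2 Boundary measure in Hilbert's metric

For $z\in\mathbb R^d$ let $\|z\|_H=\max_i z_i-\min_i z_i$. Hilbert's projective distance between $x,y\in(0,\infty)^d$ is $\|\log x-\log y\|_H$.

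A *cone* is a Borel set $A\subset(0,\infty)^d$ invariant under multiplication by positive scalars. It need not be convex. Let $A^h$ be the set of points at distance less than $h$ from $A$, and define

$$
\mathbb P^+(A)=\liminf_{h\downarrow0}\frac{\mathbb P(X\in A^h)-\mathbb P(X\in A)}{h}.
$$

### 2.3 The product test

Let $\psi$ be a unit vector in a tensor product of $n$ Hilbert spaces. On two copies of this product, let $\mathsf F_k$ exchange the $k$th factors, and put $\Pi=\prod_k(I+\mathsf F_k)/2$. Harrow and Montanaro (2013, Theorem 1) proved that

$$
1-\sup_{\|\phi_k\|=1}|\langle\psi,\phi_1\otimes\cdots\otimes\phi_n\rangle|^2\le\frac{512}{11}\big(1-\|\Pi(\psi\otimes\psi)\|^2\big).\tag{3}
$$

Soleimanifar and Wright (2022) give a short proof. The result is stated for finite-dimensional spaces. Both sides are continuous in $\psi$, so it also holds for separable ones.

## 3 The class of Fréchet ratio distributions

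Let $\mathcal U_\alpha$ be the set of laws of $X_1/(X_1+X_2)$, where $(X_1,X_2)$ ranges over all bivariate $\alpha$-Fréchet vectors. The following description is essentially that of Tiago de Oliveira (1980). We include a proof that allows atoms.

**Proposition 3.1.** *Let $W$ take values in $(0,1)$, and let $D$ be the distribution function of $\alpha\operatorname{logit}W$. The law of $W$ belongs to $\mathcal U_\alpha$ if and only if*

$$
\operatorname{logit}D(t+h)\ge\operatorname{logit}D(t)+h\qquad(t\in\mathbb R,\ h>0).\tag{4}
$$

*Proof.* Necessity is a special case of the inequality proved in Theorem 4.3.

Assume (4). Then $D$ has exponential tails and $D'\ge D(1-D)$ almost everywhere. Define $\ell(e^t)=\exp\int_0^tD$. Its right derivative $\ell'(e^t)=\ell(e^t)D(t)e^{-t}$ is nondecreasing, so $\ell$ is convex. Moreover $\ell(x)-x\ell'(x)\ge0$, and both $\ell(0+)$ and $\ell'(\infty)$ are positive and finite. Hence

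$$
\ell(x)=c_1+c_2x+\int_{(0,\infty)}\max(y,x)\,\ell''(dy),
$$

where $c_1=\lim_{x\to\infty}\{\ell(x)-x\ell'(x)\}\ge0$ and $c_2=\ell'(0+)\ge0$.

Thus $\ell(x)=\int_S\max(s_1,s_2x)\,\nu(ds)$ for an admissible measure $\nu$. The corresponding vector satisfies $\mathbb P(X_1^\alpha\le xX_2^\alpha)=x\ell'(x)/\ell(x)$ (Wang, 2011, Proposition 1), and this equals $D(\log x)$. ∎

**Remark 3.2.** Condition (4) is preserved by translations and by weak convergence on $\mathbb R$. If $c$ is a median, it gives $D(c+h)\ge\Lambda(h)$ and $D(c-h)\le\Lambda(-h)$ for $h>0$. The class $\mathcal U_\alpha$ contains the point masses and the unit-Fréchet distributions of shape $\alpha$.

## 4 Main properties

### 4.1 Isoperimetry

Fix a cone $A$ and put $p=\mathbb P(X\in A)$, $q=1-p$ and $\beta=\mathbb P^+(A)/\alpha$. We may assume $\beta<\infty$. Then $A$ differs from its closure by a null set and has the same enlargements, so we take $A$ closed.

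Define the *label* $\sigma(z)=\mathbf 1_A(e^{z/\alpha})$. It is invariant under shifts. For independent copies $G,G'$, set

$$
\sigma_t=\sigma(G\vee(G'+t)),\qquad \sigma_{-\infty}=\sigma(G),\qquad\sigma_\infty=\sigma(G').
$$

Every $\sigma_t$ has mean $p$, and $\sigma_t=\sigma_{\pm\infty}$ when $\pm t$ is large.

Let $N(v,w)$ be the total variation of $t\mapsto\sigma_t$ on $[v,w]$. It is measurable, since $\{N\ge k\}$ is the projection of a countable union of compact sets. The next lemma adapts the Gaussian interpolation of Maurey and Pisier (Pisier, 1986).

**Lemma 4.1.** *For $-\infty\le v<w\le\infty$, we have $\mathbb EN(v,w)\le2\beta\{\Lambda(w)-\Lambda(v)\}$.*

*Proof.* Let $f$ be smooth, Lipschitz and shift-invariant. Since $\sum_i\partial_if=0$, we can write $\nabla f=|\nabla f|_*(b-c)$ with probability vectors $b,c$. Here $|\nabla f|_*=\frac12\sum_i|\partial_if|$ is the norm dual to $\|\cdot\|_H$.

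Fix $t$ and take a $\lambda$-splitting with $\lambda=\Lambda(t)$. Obtain $G'$ from $\eta_1-\log\lambda$ and $G$ from $\eta_2-\log(1-\lambda)$. Then $G\vee(G'+t)$ is a shift of the vector $Z$ generated by $\eta$. Let $\xi_i$ indicate that the point attaining $Z_i$ belongs to $\eta_1$. Almost surely,

$$
\Big|\frac d{dt}f(G\vee(G'+t))\Big|=\Big|\sum_i\xi_i\partial_if(Z)\Big|\le|\nabla f(Z)|_*\sum_{i,j}b_ic_j|\xi_i-\xi_j|.
$$

Now $\mathbb E(|\xi_i-\xi_j|\mid\eta)\le2\lambda(1-\lambda)=2\Lambda'(t)$. So the expected variation of $f$ along the path, over $[v,w]$, is at most $2\{\Lambda(w)-\Lambda(v)\}\,\mathbb E|\nabla f(G)|_*$.

By mollifying a truncated distance function, choose such an $f_h$ with values in $[0,1]$ and Lipschitz constant at most $(1+h)/h$. We take it equal to 1 on $\{\sigma=1\}$ and to 0 at distance at least $h$ from that set. Then $f_h\to\sigma$ pointwise and $\liminf_{h\downarrow0}\mathbb E|\nabla f_h(G)|_*\le\beta$. Lower semicontinuity of the variation and Fatou's lemma finish the proof. ∎

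**Proposition 4.2.** *For every $\alpha$-Fréchet vector $X$ and every cone $A$ with $p=\mathbb P(X\in A)$,*

$$
\mathbb P^+(A)\ge\alpha p(1-p),\qquad \operatorname{logit}\mathbb P(X\in A^h)\ge\operatorname{logit}p+\alpha h\quad(h>0).\tag{5}
$$

*Proof.* We have $2pq=\mathbb P(\sigma_{-\infty}\ne\sigma_\infty)\le\mathbb EN(-\infty,\infty)\le2\beta$, which is the first inequality. Apply it to each $A^h$. The nondecreasing function $h\mapsto\operatorname{logit}\mathbb P(X\in A^h)$ then has derivative at least $\alpha$ almost everywhere on the interval where it is finite. Integration gives the second inequality. ∎

For independent standard margins, $X^{-\alpha}$ divided by the sum of its coordinates is uniform on the simplex, and (5) is the inequality of Lovász (1999). The general case can also be deduced from his by max-linear approximation. The proof above is needed because Lemma 4.1 retains information about near equality. For independent margins, the events (2) give equality in (5), since the logarithm of the ratio of their two sides is logistic with scale $1/\alpha$.

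### 4.2 Shares arising as a ratio of two Fréchet variables

An *aggregate* is a function $\Phi:(0,\infty)^d\to(0,\infty)$ that is nondecreasing in each coordinate and satisfies $\Phi(cx)=c\Phi(x)$ for $c>0$. Examples are positively weighted sums, power means, order statistics and their compositions.

**Theorem 4.3 (Closure).** *Let $X$ be an $\alpha$-Fréchet vector of any dimension, and let $\Phi,\Psi$ be aggregates. Then the law of $\Phi(X)/\{\Phi(X)+\Psi(X)\}$ belongs to $\mathcal U_\alpha$.*

*Proof.* If $by\le x\le cy$, then $\Phi(x)/\Psi(x)\le(c/b)\,\Phi(y)/\Psi(y)$. Thus $\log(\Phi/\Psi)$ is 1-Lipschitz for Hilbert's metric. The $h/\alpha$-enlargement of the cone $\{\alpha\log(\Phi/\Psi)\le t\}$ therefore lies in $\{\alpha\log(\Phi/\Psi)\le t+h\}$. So (5) gives (4), and the sufficiency part of Proposition 3.1 applies. ∎

### 4.3 Nearly max-linear functionals

This subsection contains three tools for the stability theorem. All implied constants are absolute, and "small" means below an absolute constant. The first lemma is a Poisson analogue of the AND-testing problem of Filmus et al. (2020).

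**Lemma 4.4.** *Take a $\lambda$-splitting with $\lambda\in[1/3,2/3]$. Let $E,E_1,E_2$ be events determined by $\eta,\eta_1,\eta_2$, respectively. Suppose that $\mathbb P(E)\ge1/2$ and $\mathbb P(E\triangle(E_1\cap E_2))\le\varepsilon$, with $\varepsilon$ small. Then some Borel set $C$ satisfies $\mathbb P(E\triangle\{\eta(C)=0\})=O(\varepsilon)$.*

*Proof.* Assume first that $\varepsilon>0$. At a cost $O(\varepsilon)$, we may suppose that the events depend only on the counts in finitely many disjoint cells of finite measure. We discard all other points.

Give each point an independent uniform mark in $\{1,\dots,n\}$. Take $n$ so large that the marks are distinct with probability at least $1-\varepsilon$, and that any given mark is used with probability less than $1/3$. The processes $\eta^{(k)}$ of points with mark $k$ are independent. So $\psi=\mathbf 1_E/\sqrt{\mathbb P(E)}$ is a unit vector in $\bigotimes_kL^2(\eta^{(k)})$.

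*A product function.* Let $T$ contain each mark independently with probability $\lambda$. When the marks are distinct, dividing the points according to $T$ is a $\lambda$-splitting. On average over $T$, therefore, $\psi$ is at squared distance $O(\varepsilon)$ from a product across the cut $(T,T^c)$.

The least such squared distance is $1-\theta_T$, where $\theta_T$ is the largest squared singular value of $\psi$ across the cut. The quadratic form of $\prod_{k\in T}\mathsf F_k$ at $\psi\otimes\psi$ is the sum of the fourth powers of the singular values. It is thus at least $\theta_T^2$, and its average is $1-O(\varepsilon)$.

The averaged operator is $\prod_k\{(1-\lambda)I+\lambda\mathsf F_k\}$. It is the identity on the range of $\Pi$ and has norm at most $1/3$ on the orthogonal complement. Hence $\|\Pi(\psi\otimes\psi)\|^2=1-O(\varepsilon)$. By (3), there is $\phi=\prod_k\phi_k(\eta^{(k)})$ with $\|\phi_k\|=1$ and $\|\psi-\phi\|^2=O(\varepsilon)$. Taking absolute values, we may assume $\phi_k\ge0$.

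*A product event.* Under the product probability $\mathbb Q=\phi^2\mathbb P$, the variables $L_k=\log\phi_k$ are independent. With $c=-\frac12\log\mathbb P(E)$,

$$
\mathbb E_{\mathbb Q}\min\Big\{1,\Big(\sum_kL_k-c\Big)^2\Big\}\le4\,\mathbb E_{\mathbb Q}(1-\psi/\phi)^2=O(\varepsilon).
$$

For $|v|\le1$ this gives $\prod_k|\mathbb E_{\mathbb Q}e^{ivL_k}|^2=1-O(\varepsilon)$. Consequently $\sum_k\mathbb E_{\mathbb Q}\{1-\cos v(L_k-L_k')\}=O(\varepsilon)$, where $L_k'$ is an independent copy of $L_k$. Integrate over $v\in[0,1]$ and fix suitable values $c_k$ of $L_k'$. This yields

$$
\sum_k\mathbb E_{\mathbb Q}\min\{1,(L_k-c_k)^2\}=O(\varepsilon).
$$

For $B_k=\{|L_k-c_k|\le1\}$, it follows that $\sum_k\|\phi_k-e^{c_k}\mathbf 1_{B_k}\|^2=O(\varepsilon)$. Inner products multiply over tensor factors, so $\phi$ has inner product $1-O(\varepsilon)$ with the normalized indicator of $B=\bigcap_kB_k$. The normalized indicators of $E$ and $B$ are then at squared distance $O(\varepsilon)$. Hence $\mathbb P(E\triangle B)=O(\varepsilon)$.

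*Removing the marks.* Since $\mathbb P(B)>1/3$, each $B_k$ contains the empty configuration. When the marks are distinct, $B$ therefore coincides with the event $\hat B$ that no point $y$ carries a mark $k$ for which the one-point configuration $\{y\}$ lies outside $B_k$. Let $\theta(y)$ be the fraction of such marks.

A second, independent marking gives an event $\hat B'$, which is also within $O(\varepsilon)$ of $E$. Since

$$
\mathbb P(\hat B\setminus\hat B')=\mathbb P(\hat B)\big(1-e^{-\int\theta(1-\theta)\,d\mu}\big),
$$

we get $\int\min(\theta,1-\theta)\,d\mu=O(\varepsilon)$. The set $C=\{\theta>1/2\}$ has the required property.

If $\varepsilon=0$, apply the result with positive errors tending to zero. The resulting sets have bounded measure and form a Cauchy sequence for $\mu(C\triangle C')$. Their limit works. ∎

**Proposition 4.5.** *Let $m:\mathbb R^d\to\mathbb R$ be Borel, with $m(z+t)=m(z)+t$ and $\mathbb E|m(G)|<\infty$. Suppose that*

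$$
\varepsilon:=\int_0^1\mathbb E\,|m(\eta)-m(\eta_1)\vee m(\eta_2)|\,d\lambda
$$

*is small, where $(\eta_1,\eta_2)$ is a $\lambda$-splitting. Then $\mathbb E|m(\eta)-M-c|=O(\varepsilon)$ for some constant $c$ and some $M$ of the form (1).*

*Proof.* Let $E_r=\{m(\eta)\le r\}$. Let $\varepsilon(\lambda,r)$ be the probability that $E_r$ and $\{m(\eta_1)\vee m(\eta_2)\le r\}$ disagree. Its integral over $\lambda$ and $r$ is $\varepsilon$.

Subtract from $m$ a suitable number between a median and that median plus one. We may then assume

$$
\int_0^1\varepsilon(\lambda,0)\,d\lambda\le\varepsilon,\qquad\mathbb P(E_0)\ge\tfrac12,\qquad\mathbb P(E_r)\le\tfrac12\quad(r<-1).
$$

Choose $\lambda_0\in[1/3,2/3]$ with $\varepsilon(\lambda_0,0)+\int\varepsilon(\lambda_0,r)\,dr\le6\varepsilon$, and apply Lemma 4.4 to $E_0$. With the resulting set $C$, put

$$
F_r=\{\eta(C+r)=0\},\qquad g(r)=\mathbb P(E_r\triangle F_r).
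$$

Then $g(0)=O(\varepsilon)$, $\mu(C)\le1$ and $\mathbb P(F_r)=\exp\{-\mu(C)e^{-r}\}$.

Write $r_1=r-\log\lambda$ and $r_2=r-\log(1-\lambda)$. The events $F_r$ factor exactly under splitting. So $g(r)$ is within $\varepsilon(\lambda,r)$ of the probability of $(E_{r_1}\times E_{r_2})\triangle(F_{r_1}\times F_{r_2})$. Comparing these two rectangles gives, for any set $C$,

$$
g(r)+\varepsilon(\lambda,r)\ge g(r_1)\min\{\mathbb P(E_{r_2}),\mathbb P(F_{r_2})\},\tag{6}
$$

$$
g(r)-\varepsilon(\lambda,r)\le g(r_1)\,\mathbb P(E_{r_2})+g(r_2)\,\mathbb P(F_{r_1}),\tag{7}
$$

$$
g(r)+\varepsilon(\lambda,r)\ge g(r_1)\,\mathbb P(E_{r_2}\cap F_{r_2})+g(r_2)\,\mathbb P(E_{r_1}\cap F_{r_1}).\tag{8}
$$

Integrating (6) over $\lambda$ at $r=0$ yields

$$
\int_0^\infty g(r)e^{-r}dr=O(\varepsilon).\tag{9}
$$

*The sections of $C$ are locally close to half-lines.* For a point $y$, let $J_y=\{r\in[0,3]:y\in C+r\}$. Let $\rho(y)$ be the least Lebesgue measure of $J_y\triangle[0,b]$ over $b\in[0,3]$.

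For $r\ge0$ we have $E_0\subset E_r$, so $\mathbb P(F_0\setminus F_r)\le g(0)+g(r)$. This implies $\mu((C+r)\setminus C)=O(g(0)+g(r))$, and hence $\int_{C^c}|J_y|\,d\mu=O(\varepsilon)$.

The set $\{r\in[0,3]:\eta\notin E_r\}$ is an initial interval, while $\{r\in[0,3]:\eta\notin F_r\}=\bigcup_{y\in\eta}J_y$. So if $y$ is the only point of $\eta$ in $C$, then

$$
\rho(y)\le\int_0^3\mathbf 1_{E_r\triangle F_r}\,dr+\sum_{y'\in\eta\setminus C}|J_{y'}|.
$$

Taking expectations gives $e^{-\mu(C)}\int_C\rho\,d\mu=O(\varepsilon)$. Since $\rho(y)\le|J_y|$ off $C$, we conclude that $\int\rho\,d\mu=O(\varepsilon)$.

*They are globally close to half-lines.* Let $\omega(du)=e^{-u}du$, and fix a section $C_s$ of finite $\omega$-measure. Put $I_k=[k,k+1)$, $c_k=\omega(I_k\cap C_s)$ and $\bar c_k=\omega(I_k\setminus C_s)$. Let $b_k$ be the $\omega$-distance, on $I_{k-1}\cup I_k$, from $C_s$ to the nearest upper half-line.

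The quantity $\rho(s,u)$ is the corresponding Lebesgue distance on $[u-3,u]$. Using $u\in[k+1,k+2]$, we get $\sum_kb_k\le e^3\int\rho(s,u)\,\omega(du)$. An upper half-line either contains $I_k$ or misses $I_{k-1}$, so $\min(\bar c_k,c_{k-1})\le b_k$.

If $\bar c_k>c_{k-1}$ for every $k$, then $\omega(C_s)\le\sum b_k$. Otherwise there is a smallest $j$ with $\bar c_j\le c_{j-1}$, because $\omega(C_s)<\infty$. Then

$$
c_{k-1}\le b_k\ \ (k<j),\qquad \bar c_j\le b_j,\qquad \bar c_k\le b_k+\bar c_{k-1}/e\ \ (k>j).
$$

The last bound uses $\bar c_k\le\omega(I_k)=(c_{k-1}+\bar c_{k-1})/e$. On the remaining block $I_{j-1}$, the set $C_s$ is within $b_j$ of an upper half-line.

In both cases, $C_s$ is within $4\sum b_k$ of a possibly empty upper half-line. It is thus within $8\sum b_k$ of the half-line of equal mass, namely $\{u>-a(s)\}$ with $a(s)=\log\omega(C_s)$.

Replace $C$ by $\{u+a(s)>0\}$. This changes it by $\mu$-measure $O(\varepsilon)$ and preserves $\mu(C)$, so (9) still holds. Now $F_r=\{M\le r\}$, where $M$ is given by (1) with $a$ not yet normalized.

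*Extension to all levels.* From now on take $\lambda=\lambda_0$, so that $\log(3/2)\le r_i-r\le2$. By (9) and finitely many applications of (7), $\int_{-L}^Lg=O(\varepsilon)$ for each fixed $L$. Comparing $E_r$ and $F_r$ on $[-2,-1)$ shows that $\mu(C)\ge1/20$.

Since $E_r$ and $F_r$ increase with $r$, there is therefore an absolute $L$ with two properties. First, $\mathbb P(E_r)$ and $\mathbb P(F_r)$ are at most $1/4$ for $r\le2-L$. Second, $\mathbb P(E_r\cap F_r)\ge3/4$ for $r\ge L$. Integrating (7) and (8) gives

$$
\int_{-\infty}^{-L}g\le6\varepsilon+\frac12\int_{-\infty}^{2-L}g,\qquad\frac32\int_{L+2}^\infty g\le6\varepsilon+\int_L^\infty g.
$$

The integral $\int g=\mathbb E|m-M|$ is finite, so these inequalities show that it is $O(\varepsilon)$. Normalizing $a$ changes $M$ only by a constant. ∎

**Lemma 4.6.** *If $Z$ is standard exponential and $\varphi:(0,\infty)\to\{0,1\}$ is Borel, then*

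$$
\min_{j=0,1}\mathbb P(\varphi(Z)\ne j)\le112\int_0^1\lambda\,\mathbb P(\varphi(Z)\ne\varphi(\lambda Z))\,d\lambda .
$$

*Proof.* The integral is the mass of $\{t'<t:\varphi(t)\ne\varphi(t')\}$ under $e^{-t}t't^{-2}\,dt'dt$. Let $\zeta_k$ be independent and uniform on $I_k=(2^k,2^{k+1}]$, and put

$$
b_k=\mathbb P(Z\in I_k,\ \varphi(Z)\ne\varphi(\zeta_{k-1})).
$$

Comparing densities on $I_k\times I_{k-1}$ shows that $\sum b_k$ is at most 16 times the integral. Also $\mathbb P(\varphi(\zeta_k)\ne\varphi(\zeta_{k-1}))\le2^{-k}e^{2^{k+1}}b_k$.

When $Z\in I_k$, pass from $Z$ to $\zeta_{k-1}$, and then through consecutive indices to $\zeta_{-1}$. The step between $\zeta_l$ and $\zeta_{l-1}$ is used with probability $e^{-2^{l+1}}$ if $l\ge0$, and at most $2^{l+1}$ if $l<0$. Hence $\mathbb P(\varphi(Z)\ne\varphi(\zeta_{-1}))\le(1+2e)\sum b_k$. Since $\zeta_{-1}$ is independent of $Z$, the claim follows. ∎

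### 4.4 Stability

**Theorem 4.7 (Stability).** *For every $\kappa\in(0,1/2]$ there is a constant $K_\kappa$ with the following property. Let $X$ be an $\alpha$-Fréchet vector of any dimension, realized as in Section 2.1. Let $A$ be a cone with $p=\mathbb P(X\in A)\in[\kappa,1-\kappa]$, and put*

$$
\delta=\mathbb P^+(A)/\alpha-p(1-p).
$$

*Then there is a race $\{Y_1>Y_0\}$ such that*

$$
\mathbb P\big(\{X\in A\}\triangle\{Y_1>Y_0\}\big)\le K_\kappa\sqrt\delta .
$$

*In particular, if $\delta=0$ then $\{X\in A\}$ is almost surely a race. For independent margins the race has the form (2).*

*Proof.* Implied constants depend only on $\kappa$. Since $0<p<1$, the measure $\nu$ is not concentrated at one point, so some race exists. We may therefore assume that $\delta$ is small in terms of $\kappa$. We use the notation of Section 4.1, with $\beta=pq+\delta$.

**Step 1: the crossing time is nearly logistic.** Call a pair $(x,y)$ *regular* if $t\mapsto\sigma(x\vee(y+t))$ is monotone. Shifting or exchanging $x$ and $y$ does not affect regularity. If a regular pair has equal labels, then $x\vee y$ has that label too.

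For an irregular pair, the total variation is at least $|\sigma(x)-\sigma(y)|+2$. Lemma 4.1 thus gives

$$
\mathbb P\{(G,G')\text{ is irregular}\}\le\delta.\tag{10}
$$

By max-stability, (10) also applies to two maxima formed from disjoint groups of shifted independent copies. Conditioning on at most four labels changes the bound to $O(\delta)$.

For $\sigma(x)=1$ and $\sigma(y)=0$, define the *crossing time*

$$
\tau(x,y)=\max\{t:\sigma(x\vee(y+t))=1\}.
$$

It satisfies $|\tau(x,y)|\le\|x-y\|_\infty$ and $\tau(x+v,y+w)=\tau(x,y)+v-w$. For a regular pair, $x\vee(y+t)$ has label 1 exactly when $t\le\tau(x,y)$.

Let $U,U'$ have the law of $G$ given label 1, and let $V,V'$ have its law given label 0. All four are independent. Write $\tau=\tau(U,V)$.

All the $\sigma_t$ have the same mean. So by Lemma 4.1, the events $B_1=\{\sigma_{-\infty}=1,\sigma_t=0\}$ and $B_2=\{\sigma_t=1,\sigma_\infty=0\}$ have probabilities at most $\beta\Lambda(t)$ and $\beta\{1-\Lambda(t)\}$. They cover $B=\{\sigma_{-\infty}=1,\sigma_\infty=0\}$, which has probability $\beta-\delta$. Therefore

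$$
\mathbb P(B_1)=pq\Lambda(t)+O(\delta),\qquad\mathbb P(B_1\cap B)=pq\Lambda(t)+O(\delta).\tag{11}
$$

Furthermore, $|\tau|>t$ forces a change of label in $(-\infty,-t]$ or in $[t,\infty)$. By (10), (11) and Lemma 4.1,

$$
\sup_t|\mathbb P(\tau<t)-\Lambda(t)|=O(\delta),\qquad\mathbb P(|\tau|>t)=O(e^{-t}).\tag{12}
$$

In particular, $\operatorname{Var}\tau\le\pi^2/3+O(\sqrt\delta)$.

**Step 2: the crossing time is nearly a difference.** Write $(U_1,U_2,V_1,V_2)=(U,U',V,V')$, and put

$$
\tau_{ij}=\tau(U_i,V_j),\qquad T=\max_{i,j}|\tau_{ij}|,\qquad c=\tau_{11}+\tau_{22}-\tau_{12}-\tau_{21}.
$$

Let $\mathcal B$ be the set of $(z_{11},z_{22})\in\mathbb R^2$ for which the pair $\big(U_1\vee(V_1+z_{11}),\,U_2\vee(V_2+z_{22})\big)$ is irregular. Define the set $\mathcal B'$ of points $(z_{12},z_{21})$ in the same way, with $V_1,V_2$ exchanged. Each fixed point belongs to either set with probability $O(\delta)$.

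Suppose that the four pairs $(U_i,V_j)$ are regular and that $c>0$. For positive $x_1,x_2,y_1,y_2$ with sum $c$, set

$$
z_{11}=\tau_{11}-x_1,\quad z_{22}=\tau_{22}-x_2,\quad z_{12}=\tau_{12}+y_1,\quad z_{21}=\tau_{21}+y_2 .
$$

Since $z_{11}+z_{22}=z_{12}+z_{21}$, we can write $z_{ij}=w_j-v_i$. The maximum of the four vectors $U_i+v_i$, $V_j+w_j$ is then a maximum of two vectors with label 1. It is also a maximum of two vectors with label 0. Hence $(z_{11},z_{22})\in\mathcal B$ or $(z_{12},z_{21})\in\mathcal B'$.

For each $\theta\in(c/3,2c/3)$, it follows that either the whole segment $x_1+x_2=\theta$ corresponds to points of $\mathcal B$, or the whole segment $y_1+y_2=c-\theta$ corresponds to points of $\mathcal B'$. So the two sets have total area at least $c^2/9$ inside $[-5T,5T]^2$, and

$$
c^2e^{-T/2}\le9\int_{\mathbb R^2}(\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal B'})(z)\,e^{-\|z\|_\infty/10}\,dz .
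$$

The right side has mean $O(\delta)$, and the case $c<0$ is symmetric. By (12), $\mathbb Ee^{T/2}$ and $\mathbb Ec^2$ are bounded. Apply Cauchy–Schwarz on the event that the four pairs are regular, and again on its complement. This gives $\mathbb E|c|=O(\sqrt\delta)$.

Define

$$
m(x)=\begin{cases}\mathbb E\,\tau(x,V),&\sigma(x)=1,\\ \mathbb E\tau-\mathbb E\,\tau(U,x),&\sigma(x)=0.\end{cases}
$$

Then $m(x+t)=m(x)+t$ and $\mathbb E\,m(G)^2=O(1)$. Since $\mathbb E(c\mid U,V)=\tau-m(U)+m(V)$, we obtain

$$
\mathbb E\,|\tau(U,V)-m(U)+m(V)|=O(\sqrt\delta).\tag{13}
$$

**Step 3: two vectors with the same label rarely reinforce each other.** For $(v,w)\in\mathbb R^2$, consider the events

$$
\mathcal E(v,w)=\{\sigma((U-v)\vee(U'-w)\vee V)=0\},\qquad\mathcal F(v,w)=\{\tau(U,V)<v,\ \tau(U',V)<w\}.
$$

Let $\mathrm{err}_1(v,w)$ be the probability that they disagree. Similarly, let $\mathrm{err}_0(v,w)$ be the probability of disagreement between

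$$
\{\sigma(U\vee(V-v)\vee(V'-w))=1\}\quad\text{and}\quad\{-\tau(U,V)\le v,\ -\tau(U,V')\le w\}.
$$

Let $L=\delta^{-1/4}$ and $\mathcal H=\{(v,w):|v|,|w|,|v-w|\le L\}$. If $\delta=0$, use a finite $L$ below and let it tend to infinity. We claim that

$$
\int_{\mathcal H}(\mathrm{err}_0+\mathrm{err}_1)=O(\sqrt\delta).\tag{14}
$$

If $v\le\tau(U,V)$, then outside an event of probability $O(\delta)$ the vector $(U-v)\vee V$ has label 1, and so does its maximum with $U'-w$. The same holds with $U$ and $U'$ exchanged. Thus $\mathbb P(\mathcal E\setminus\mathcal F)=O(\delta)$, and

$$
\mathrm{err}_1=\mathbb P(\mathcal F)-\mathbb P(\mathcal E)+O(\delta).\tag{15}
$$

To evaluate $\int_{\mathcal H}\mathbb P(\mathcal E)$, take three independent copies of $G$, shifted by $t_1,t_2,t_3$. Let $\chi_1,\chi_2,\chi_3$ be their labels, let $\chi$ be the label of their maximum, and put $\lambda_l=e^{t_l}/\sum_je^{t_j}$. By (11), $\mathbb E\chi\chi_l=p-pq(1-\lambda_l)+O(\delta)$. Hence

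$$
\mathbb E\,\chi(\chi_1+\chi_2+\chi_3-1)=2p^2+O(\delta).
$$

Let $\theta_l$ be the probability that $\chi=0$, given that $\chi_l$ is the only zero among the three labels. Conditioning on these labels and using (10), the same expectation equals $2p^3+p^2q(3-\sum_l\theta_l)+O(\delta)$. Therefore

$$
\sum_l(\theta_l-\lambda_l)=O(\delta).
$$

At $(v,w)=(t_3-t_1,t_3-t_2)$, we have $\theta_3=\mathbb P(\mathcal E(v,w))$ and $\lambda_3=J(v,w):=(1+e^{-v}+e^{-w})^{-1}$. Permuting the $t_l$ preserves $\mathcal H$ and its Lebesgue measure. It follows that

$$
\int_{\mathcal H}\{\mathbb P(\mathcal E)-J\}=O(\delta L^2).\tag{16}
$$

The function $J$ is the joint distribution function of $(\gamma_1-\gamma_3,\gamma_2-\gamma_3)$, where the $\gamma_i$ are independent standard Gumbel variables. This pair has margins $\Lambda$ and covariance $\pi^2/6$.

Hoeffding's formula writes a covariance as the integral of the joint distribution function minus the product of its margins. Apply it to $J$ and to $\mathbb P(\mathcal F)$. By (12), both integrands are $O(e^{-\max(|v|,|w|)})$, and the margins differ by $O(\delta)$. Together with (15) and (16), this gives

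$$
\int_{\mathcal H}\mathrm{err}_1=\operatorname{Cov}\{\tau(U,V),\tau(U',V)\}-\frac{\pi^2}6+O(\delta L^2+Le^{-L/2}).
$$

The covariance is $\operatorname{Var}\mathbb E(\tau\mid V)$. Exchanging the two labels gives the same formula for $\mathrm{err}_0$, with $\operatorname{Var}\mathbb E(\tau\mid U)$. Since $U$ and $V$ are independent,

$$
\operatorname{Var}\mathbb E(\tau\mid U)+\operatorname{Var}\mathbb E(\tau\mid V)\le\operatorname{Var}\tau\le\frac{\pi^2}3+O(\sqrt\delta).
$$

Adding the two formulas proves (14).

**Step 4: $m$ is nearly max-linear.** Let $R$ be an independent standard logistic variable, and put $z=G\vee(G'+R)$. We show that

$$
\mathbb E\,|m(z)-m(G)\vee(m(G')+R)|=O(\sqrt\delta).\tag{17}
$$

Given $R$, the vector $z$ is a copy of $G$ shifted by $\log(1+e^R)$. So (10), (12) and (13) apply to it after removing the shift.

All the variables involved have bounded second moments, so events of probability $O(\delta)$ may be discarded. We thus assume that the pairs used below are regular, and that $R$ and their crossing times are at most $L/4$ in absolute value. The line segments below then lie in $\mathcal H$. We condition on the labels of $G$ and $G'$.

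Suppose that the labels are $(1,1)$. Then $z=U\vee(U'+R)$ has label 1. On the line $w=v-R$, the events $\mathcal E$ and $\mathcal F$ disagree for $v$ between $\tau(z,V)$ and $\tau(U,V)\vee(\tau(U',V)+R)$. The density of $R$ is bounded, so by (14) these two numbers differ by $O(\sqrt\delta)$ in mean. Replace each crossing time using (13). The term $m(V)$ cancels, and (17) follows in this case.

Suppose that the labels are $(1,0)$, so that $z=U\vee(V+R)$. There are two possibilities.

- If $\sigma(z)=1$, then $R\le\tau$. The same argument with $\mathrm{err}_0$ on the line $v=-R$ compares $\tau(z,V')$ with $\tau(U,V')$. So $m(z)-m(U)$ is $O(\sqrt\delta)$ in $L^1$ on this event. By (13), so is the positive part of $m(V)+R-m(U)$.
- If $\sigma(z)=0$, then $R>\tau$. Using $\mathrm{err}_1$ on the line $v=R$ compares $\tau(U',z-R)$ with $\tau(U',V)$. So $m(z)-m(V)-R$ is $O(\sqrt\delta)$ in $L^1$ on this event. By (13), so is the positive part of $m(U)-m(V)-R$.

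The labels $(0,0)$ and $(0,1)$ are symmetric to these cases. This proves (17).

For uniform $\lambda$, the variable $\log\{(1-\lambda)/\lambda\}$ is standard logistic. Thus the left side of (17) is the quantity $\varepsilon$ of Proposition 4.5. Subtracting a constant from $m$ does not affect (13). We therefore obtain $M$ of the form (1) with

$$
\mathbb E|m(\eta)-M|=O(\sqrt\delta).\tag{18}
$$

**Step 5: the label is nearly a function of $s^*$.** For a $\lambda$-splitting, let $b(\lambda)$ be the probability that $\sigma(\eta)$ differs from the label of the part containing the top point $y^*$. Take $\lambda$ uniform and put

$$
\eta'=\eta_1-\log\lambda,\qquad\eta''=\eta_2-\log(1-\lambda),\qquad R=\log\{(1-\lambda)/\lambda\}.
$$

These three objects are independent. A regular pair with equal labels produces no disagreement. A regular pair with labels $(1,0)$ produces one only if $R$ lies between $\tau(\eta',\eta'')$ and $M(\eta')-M(\eta'')$. The case $(0,1)$ is symmetric. By (10), (13) and (18),

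$$
\int_0^1b(\lambda)\,d\lambda=O(\sqrt\delta).\tag{19}
$$

Choose $\lambda\in[1/3,2/3]$ with $b(\lambda)=O(\sqrt\delta)$, and let $\xi_i=\eta_i\setminus\{y^*\}$. The assignment of $y^*$ is independent of $(y^*,\xi_1,\xi_2)$. So each of the two labels $\sigma(\xi_i\cup\{y^*\})$ agrees with $\sigma(\eta)$ outside probability $O(\sqrt\delta)$.

Given $y^*$, these two labels are independent. Two independent binary variables disagree at least as often as either differs from its more likely value. Hence there is a Borel function $\varphi$ with values in $\{0,1\}$ such that

$$
\mathbb P\{\sigma(\eta)\ne\varphi(s^*,Z)\}=O(\sqrt\delta),\qquad Z=e^{-M}.\tag{20}
$$

Now take any $\lambda$. With probability $\lambda$, independently of $\eta$, the point $y^*$ belongs to $\eta_1$. In that case the pair $(s^*,Z)$ computed from $\eta'$ is $(s^*,\lambda Z)$. Applying (20) to both $\eta$ and $\eta'$, and then (19), gives

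$$
\int_0^1\lambda\,\mathbb P\{\varphi(s^*,Z)\ne\varphi(s^*,\lambda Z)\}\,d\lambda=O(\sqrt\delta).
$$

The variable $Z$ is standard exponential and independent of $s^*$. Let $S_1=\{s:\mathbb E\varphi(s,Z)>1/2\}$ and $S_0=S\setminus S_1$. Lemma 4.6, applied for each $s$, and (20) yield

$$
\mathbb P\big(\{X\in A\}\triangle\{s^*\in S_1\}\big)=O(\sqrt\delta).
$$

For small $\delta$, both $\{s^*\in S_0\}$ and $\{s^*\in S_1\}$ have positive probability. So $\{s^*\in S_1\}$ is a race. ∎

### 4.5 Optimality of the exponent

**Proposition 4.8.** *Let $X$ have four independent standard Fréchet margins of shape $\alpha$. There are cones $A_\varepsilon$, $0<\varepsilon\le1/2$, with $p=1/2+O(\varepsilon^2)$ and $\delta=O(\varepsilon^2)$, that differ from every race with probability at least $c\varepsilon$. Here $c>0$ is an absolute constant.*

*Proof.* Put $c_{13}=c_{24}=\varepsilon$ and $c_{14}=c_{23}=-\varepsilon$. On the scale of $G$, let $A_\varepsilon=\{f\ge0\}$, where

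$$
f(z)=\max_{i=1,2}\ \min_{j=3,4}\,(z_i-z_j-c_{ij}).
$$

This function is 1-Lipschitz for $\|\cdot\|_H$. Let $Z_-\le Z_+$ be the ordered values of $e^{-G_3}$ and $e^{-G_4}$. Conditioning on them gives $\mathbb P\{f(G)<t\}=\mathbb E\exp(-e^{-t}\Sigma)$, where

$$
\Sigma=2Z_-\cosh\varepsilon-(e^\varepsilon Z_--e^{-\varepsilon}Z_+)_+ .
$$

The variables $2Z_-$ and $Z_+-Z_-$ are independent standard exponentials, so $\mathbb E|\Sigma-2Z_-|=O(\varepsilon^2)$. Hence $q=\mathbb Ee^{-\Sigma}=1/2+O(\varepsilon^2)$ and $\beta\le\mathbb E\Sigma e^{-\Sigma}=1/4+O(\varepsilon^2)$. This proves the bounds on $p$ and $\delta$.

Suppose that a race, with associated variable $M$, differs from $A_\varepsilon$ with probability $\gamma$. Take four independent copies $\eta^l$, with corresponding $G^l$ and $M^l$. Consider the event that, for every $l$, coordinate $l$ of $G^l$ lies in $[0,1]$ and its other coordinates are below $-10$. Its probability is an absolute constant $c_0>0$. On this event, copies 1 and 2 have label 1, and copies 3 and 4 have label 0. After discarding probability at most $4\gamma$, the race assigns the same labels.

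Let $i\in\{1,2\}$, $j\in\{3,4\}$ and $|t|\le2$. The configuration $\eta^i\cup(\eta^j+t)$ then belongs to $A_\varepsilon$ exactly when $t\le G^i_i-G^j_j-c_{ij}$. It belongs to the race exactly when $t<M^i-M^j$.

Add the thresholds for $(1,3)$ and $(2,4)$, and subtract those for $(1,4)$ and $(2,3)$. The result is $-4\varepsilon$ for $A_\varepsilon$ and 0 for the race. So for some pair $(i,j)$, the two events disagree on a set of $t\in[-2,2]$ of length at least $\varepsilon$.

For each fixed $(i,j,t)$, the unconditional probability of disagreement is $\gamma$. Summing over the pairs and integrating over $t$ gives $16\gamma\ge\varepsilon(c_0-4\gamma)$. Thus $\gamma\ge c_0\varepsilon/18$. ∎

## 5 Applications

### 5.1 The stress-strength probability of a system

Let the stress $\Psi(X)$ and the strength $\Phi(X)$ be aggregates of an $\alpha$-Fréchet vector. They may share components. Write $R(c)=\mathbb P\{\Psi(X)\le c\,\Phi(X)\}$ for the reliability after the strength is multiplied by $c$, and put $R=R(1)$.

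**Corollary 5.1.** *For every $c\ge1$,*

$$
1-R(c)\le\frac{1-R}{1-R+c^\alpha R}.
$$

*Equality holds when stress and strength are independent Fréchet variables of location zero and shape $\alpha$. Conversely, suppose that $R\in[\kappa,1-\kappa]$ and that the lower right derivative of $R(c)$ at $c=1$ is at most $\alpha\{R(1-R)+\delta\}$. Then $\{\Psi(X)\le\Phi(X)\}$ differs from a race with probability at most $K_\kappa\sqrt\delta$.*

*Proof.* For $A=\{\Psi\le\Phi\}$, we have $A^h\subset\{\Psi\le e^h\Phi\}$. The inequality follows from Proposition 4.2, and the converse from Theorem 4.7. In the independent case the log-ratio is logistic with scale $1/\alpha$, which gives equality. ∎

Multiplying the strength by $c$ therefore multiplies the odds of survival by at least $c^\alpha$, for any aggregates and any max-stable dependence.

### 5.2 Ratios computed from heavy-tailed samples

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For a positive sample, examples are the total, the maximum and the sum of the $k_n$ largest values.

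**Theorem 5.2.** *Let $(Z_{i1},Z_{i2})$, $i\ge1$, be independent copies of a positive pair. Suppose that their componentwise maxima, divided by constants $a_{n1},a_{n2}$, converge in law to a bivariate $\alpha$-Fréchet vector $X$. For arbitrary symmetric norms $N_{n1},N_{n2}$ on $\mathbb R^n$, put*

$$
T_n=\frac{N_{n1}(Z_{11},\dots,Z_{n1})}{N_{n2}(Z_{12},\dots,Z_{n2})}.
$$

*Then $\log(T_n/c_n)$ is tight for suitable constants $c_n>0$. For any constants $c_n>0$, every subsequential limit law of $T_n/(T_n+c_n)$ that is concentrated on $(0,1)$ belongs to $\mathcal U_\alpha$. Every member of $\mathcal U_\alpha$ occurs as such a limit.*

*Proof.* For the last assertion, sample from $X$ itself and use maximum norms with $c_n=1$. For the others, we approximate $\log T_n$ in Prokhorov distance by the log-ratio of two aggregates of an $\alpha$-Fréchet vector, with arbitrarily small error for large $n$. Theorem 4.3, Proposition 3.1 and Remark 3.2 then give the result.

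*Replacing the bulk by constants.* Write the decreasing order statistics of one margin as $Q(\xi_i)$. Here $Q$ is its upper quantile function and $\xi_1<\dots<\xi_n$ are uniform order statistics. For an even integer $k$, let $\xi_i'=\xi_i$ if $i\le k$, and $\xi_i'=i/(n+1)$ otherwise.

Fix $\theta\in(1,\sqrt2)$. Represent the $\xi_i$ as ratios of sums of exponentials. The strong law then shows that

$$
\theta^{-1}\le(n+1)\xi_i/i\le\theta\qquad(k/2\le i\le n),
$$

with probability tending to one as $k\to\infty$, uniformly in $n\ge k$.

On this event, compare $\#\{i:\xi_i<v\}$ and $\#\{i:\xi_i'<v\}$ for $0\le v\le1$. They coincide if $(n+1)v\le k/\theta$. Otherwise both lie between $(n+1)v/\theta-1$ and $\theta(n+1)v$. So they always agree within the factor $\theta^2/(1-2/k)$.

The sum of the $l$ largest entries of a positive vector is $\int_0^\infty\min(l,\#\{\text{entries}>x\})\,dx$. For $(Q(\xi_i))_i$ and $(Q(\xi_i'))_i$, these sums thus agree within the same factor. By the dominance theorem of Fan (1951), domination of all such sums implies domination in every symmetric norm. Hence replacing $\xi$ by $\xi'$ in both margins changes $\log T_n$ arbitrarily little in probability, uniformly in $n\ge k$.

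*Replacing the extremes.* Fix $k$ and take $n$ independent copies of $X$. Together they form an $\alpha$-Fréchet vector of dimension $2n$. Consider the $k$ largest values in each margin of this sample, divided by $n^{1/\alpha}$. By convergence of the sample point processes (Resnick, 2008, Chapters 3 and 5), they have the same positive joint limit as those of the original sample divided by $a_{nj}$.

Substitute the former for the latter. Multiply all the deterministic entries by the median of the first margin of the new sample, divided by its population median. This factor is an aggregate and tends to one in probability.

Symmetric norms are monotone on positive vectors, so both resulting norms are aggregates of the new sample. Their log-ratio is a 2-Lipschitz function, for the supremum norm, of the logarithms of the $2k+1$ substituted variables. The substitution therefore changes its law by a Prokhorov distance tending to zero. ∎

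The theorem covers, for instance, the ratio of total income to total consumption when the pair satisfies the stated tail condition. Taking $Z_{i1}=Z_{i2}$, it also covers the fraction of a total held by the largest observations.

## 6 Conclusions

Ratios of two correlated Fréchet variables describe all shares formed from aggregates of an $\alpha$-Fréchet vector. Comparisons of two independent Fréchet variables are the only nontrivial events that can attain the isoperimetric bound. For probabilities bounded away from 0 and 1, this characterization is stable at the optimal rate $\sqrt\delta$, uniformly in the dimension and the dependence structure.

We have not determined how the best constant $K_\kappa$ behaves as $\kappa\to0$, which matters for rare failures. It would also be of interest to extend the stability theorem to partitions into more than two cones, and to Lovász's inequality on convex bodies other than the simplex.
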